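# A Direct Proof of Posterior Contraction for Sketched Varying Coefficient Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian data sketching fits a varying coefficient model to $M$ random linear combinations of $N$ observations. Guhaniyogi, Baracaldo and Banerjee (2025) state that the resulting posterior contracts at the rate $M^{-\xi/(2\xi+d)}$ around $\xi$-smooth coefficients of $d$ variables. Their argument uses prior mass bounds and exponentially powerful tests. We derive the rate from one identity for a posterior draw and two variance calculations. The theorem is false exactly as printed, so we also correct its hypotheses, keeping the rate, the norm and the fixed multiplicative constant. The same calculation determines the scalings of the sketch for which the rate holds. These include the Gaussian sketch for which the method was proposed.

**Keywords:** B-splines, Gaussian conjugacy, Posterior contraction, Random compression matrix, Varying coefficient models.

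## 1. Introduction

We give a short proof of the posterior contraction theorem of Guhaniyogi, Baracaldo and Banerjee (2025), henceforth GBB. Their method multiplies the responses and predictors by an $M\times N$ matrix $\Phi$, with $M$ much smaller than $N$. It then analyzes the result as if it were a sample of size $M$ with independent errors.

The theorem concerns the varying coefficient model
$$
y_n=x_n^{T}w^*(u_n)+\epsilon_n,\qquad \epsilon_n\overset{iid}{\sim}N(0,1),\qquad n=1,\dots,N. \tag{1}
$$
Here $u_n\in\mathcal D\subseteq\mathbb R^d$ is an index point, $x_n\in\mathbb R^p$ holds the covariates at $u_n$, and the components of $w^*$ have $\xi$ continuous derivatives. The claim is that the posterior concentrates on an integrated $L_2$ ball around $w^*$ whose radius is a constant times $M^{-\xi/(2\xi+d)}$.

The argument of GBB, which is the only one we know, treats the numerator and denominator of Bayes' formula separately. For the denominator it uses eigenvalue bounds for a random matrix, Kullback–Leibler calculations for Gaussian laws with different covariances, a prior small ball estimate and a lemma of Ghosal and van der Vaart (2007). For the numerator it constructs tests and bounds their errors with an inequality of Laurent and Massart (2000).

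None of these steps is needed, because the posterior in the theorem is Gaussian. Rescale the error of a posterior draw by the square root of the posterior precision. It then consists of a bias, which is bounded in one line, and a Gaussian vector with bounded covariance. A variance calculation compares this rescaled norm with the $L_2$ norm. The only probabilistic inequalities used are those of Markov and Chebyshev.

**What is proved.** The literal statement in GBB is false, and we prove a corrected one. Section 4.1 justifies each of the following corrections.

- The supremum over true coefficients is taken over a class on which the approximation assumption is uniform.
- The sketch is required to preserve only the vectors to which GBB apply that assumption.
- The scale $\kappa_N$ of the sketch satisfies $N\kappa_N\gtrsim M$. Their proof uses this inequality, although their assumption reads $N\kappa_N\prec M$. We also treat every other scale and determine exactly when the rate holds.
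- Nondegeneracy conditions on the covariates and the basis, which GBB leave implicit, are stated.

The ingredients have a history. Contraction rates were obtained directly from conjugacy by Knapik, van der Vaart and van Zanten (2011). The closest precedent is Yoo and Ghosal (2016), who do this for B-spline regression without sketching. Rosa (2025) and Durastanti (2026) combine conjugacy with concentration of an empirical Gram matrix. Our Lemma 1 is the second moment argument familiar from series estimation (Newey, 1997), and its refinement in Appendix E follows Cohen, Davenport and Leviatan (2013).

On the sketching side, the use of subspace embeddings goes back to Sarlós (2006), and Geppert et al. (2017) apply them to Bayesian linear regression. Wang, Gittens and Mahoney (2018) bound the bias and variance of sketched ridge regression under conditions like (C) and (E) below. Our contribution is to reduce the theorem of GBB to these elementary ideas and to find its range of validity.

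Section 2 describes the model and its posterior. Section 3 states the results, Section 4 examines the hypotheses, and Section 5 summarizes. Appendices A–C contain the entire proof of the contraction theorem. Appendices D and E prove the complementary results.

## 2. The Compressed Varying Coefficient Model

### 2.1 Model construction

Each coefficient is expanded in $J$ linearly independent functions, $w_j(u)=\sum_{h=1}^J B_{jh}(u)\gamma_{jh}$. In matrix form $w(u)=B(u)\gamma$, where $B(u)$ is a block diagonal $p\times K$ matrix and $K=pJ$. Let $D$ be the $N\times K$ matrix with rows $x_n^TB(u_n)$, and put $Z=\Phi D$. In the notation of GBB, $p=\tilde P$, $D=\tilde XB$ and $Z=\tilde X_\Phi B$. Their theorem concerns the working model
$$
\Phi y\mid\gamma\sim N(Z\gamma,I_M),\qquad \gamma\sim N(0,I_K). \tag{2}
$$
The data come from (1), so the actual noise in $\Phi y$ is $\Phi\epsilon$. We call $(u_n,x_n)_{n\le N}$ the design. The vector $\epsilon$ is independent of the design and $\Phi$ taken together.

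### 2.2 Posterior computation

Put $A=Z^TZ+I_K$. Completing the square in (2) gives the posterior $N(A^{-1}Z^T\Phi y,\,A^{-1})$. A posterior draw can therefore be written as
$$
\gamma=A^{-1}Z^T\Phi y+A^{-1/2}z, \tag{3}
$$
where $z\sim N(0,I_K)$ is independent of everything else.

## 3. Posterior contraction under sketching

### 3.1 Definitions and notation

The positive integers $p,d,\xi$ are fixed, and limits are taken as $N\to\infty$. The index points are i.i.d. from a law $G$ whose density is bounded above and away from zero on $\mathcal D$. We write $\Pi_N$ for the posterior, and $P^*,E^*$ for probability and expectation under (1).

The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive semidefinite order is $\preceq$, and $e_{\min}$ denotes the least eigenvalue. We use $a\lesssim b$ for $a=O(b)$, $a\prec b$ for $a=o(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Implied constants depend on neither $N$ nor the member $w^*$ of the class under consideration.

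For a scalar function, $\|f\|_2$ is the $L_2(G)$ norm. For a vector of functions, $\|w\|_2=\sum_j\|w_j\|_2$, as in GBB. The Gram matrix $\Gamma=\int B(u)^TB(u)\,dG(u)$ is positive definite, linear independence being understood in $L_2(G)$. It satisfies
$$
v^T\Gamma v\le\|Bv\|_2^2\le p\,v^T\Gamma v,\qquad v\in\mathbb R^K. \tag{4}
$$
The target rate is $\theta_N=M^{-\xi/(2\xi+d)}$, so that $M\theta_N^2=M^{d/(2\xi+d)}$.

### 3.2 Assumptions and main results

Let $\mathcal W$ be a nonempty class of true coefficients. It may consist of a single $w^*$.

**(A)** For each $w^*\in\mathcal W$ there is a nonrandom $\gamma^*\in\mathbb R^K$ such that $\eta=w^*-B\gamma^*$ satisfies $\max_j\|\eta_j\|_\infty\lesssim H^{-\xi}$, and $|\gamma^*|^2\lesssim M^{d/(2\xi+d)}$.

**(B)** $1\prec M\prec N$, $\;H\asymp M^{1/(2\xi+d)}$ and $H\lesssim J\lesssim H^d$.

**(C)** $\|\Phi\|\le2$.

**(D)** All entries of $x_n$ lie in $[-1,1]$.

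**(E)** Let $r\in\mathbb R^N$ have entries $r_n=x_n^T\eta(u_n)$. For a sequence $\kappa_N>0$ and constants $c_1,c_2>0$,
$$
c_1\kappa_N|a|^2\le|\Phi a|^2\le c_2\kappa_N|a|^2
$$
whenever $a=r$ or $a$ lies in the column space of $D$.

**(F)** There are no static coefficients, the error variance is one and the prior covariance is the identity, as in (1) and (2).

**(G)** (i) The pairs $(u_n,x_n)$ are i.i.d., and $E^*[x_nx_n^T\mid u_n]\succeq c_0I_p$ for a constant $c_0>0$. (ii) For each $j$, every $f$ in the span of $B_{j1},\dots,B_{jJ}$ satisfies $\|f\|_\infty^2\le L\|f\|_2^2$, where $LK\prec N$.

Conditions (C) and (E) need only hold with probability tending to one, uniformly over $\mathcal W$. We write
$$
m=N\kappa_N,
$$
which plays the role of an effective sample size.

For a fixed $w^*$, each of (A)–(F) follows from the assumption with the same letter in GBB. They require $|\gamma^*|^2\prec M^{d/(2\xi+d)}$ and take $J=H$. Our (B) also admits tensor products with $H$ functions per axis. Their (C) is $\|\Phi\Phi^T-I\|_F\lesssim\sqrt{M/N}$, which gives $\|\Phi\|\to1$. Their (E) concerns a larger set of vectors and restricts $\kappa_N$.

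Condition (G)(i) makes the coefficients identifiable. Condition (G)(ii) is automatic for the bases that GBB name. Indeed, $J=H$ gives $K^3\lesssim M\prec N$, so $L\lesssim K^2$ is enough. By Cauchy–Schwarz one may take
$$
L=\sup_{u,j}\sum_hB_{jh}(u)^2\big/e_{\min}(\Gamma).
$$
For B-splines the numerator is at most one, and $e_{\min}(\Gamma)\gtrsim1/K$ is the stability property that GBB take from Huang, Wu and Zhou (2004). For orthonormal Fourier, compactly supported wavelet and Legendre bases, $e_{\min}(\Gamma)\gtrsim1$, and the numerators are $O(K)$, $O(K)$ and $O(K^2)$ respectively.

The proof rests on two lemmas. The first concerns only the design.

**Lemma 1.** *Under (D) and (G), with probability at least $1-4pLK/(c_0N)$,*
$$
\tfrac12c_0N\,\Gamma\preceq D^TD\preceq\tfrac32pN\,\Gamma. \tag{5}
$$

The proof is in Appendix A. The second lemma holds for every design and every basis.

**Lemma 2.** *Fix the design and a matrix $\Phi$ with $\|\Phi\|\le2$. With probability at least $1-2/K$ over $(\epsilon,z)$, the draw (3) satisfies*
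$$
|A^{1/2}(\gamma-\gamma^*)|\le|\Phi r|+|\gamma^*|+\sqrt{10K}.
$$

The proof is in Appendix B. Together the lemmas give the contraction theorem.

**Theorem 3.** *Under (A)–(G) there is a constant $C$ such that*
$$
\sup_{w^*\in\mathcal W}E^*\,\Pi_N\left(\|w-w^*\|_2>C\theta_N+C\sqrt{\frac{K+|\gamma^*|^2}{m}}\right)\to0. \tag{6}
$$
*In particular, if $m\gtrsim M$, there is a constant $\tilde C$ such that*
$$
\sup_{w^*\in\mathcal W}E^*\,\Pi_N\left(\|w-w^*\|_2>\tilde C\,M^{-\xi/(2\xi+d)}\right)\to0. \tag{7}
$$

In outline, Lemma 1 and (E) bound $A$ below by a multiple of $m\Gamma$. Dividing the bound in Lemma 2 by $\sqrt m$ then bounds the $L_2$ error. Appendix C gives the details.

Statement (7) is the conclusion claimed by GBB. The next theorem shows that, for the bases above, (6) yields this conclusion at every scale $\kappa_N$ for which it is true.

**Theorem 4.** *Assume (A)–(G), that $e_{\min}(\Gamma)\gtrsim1/K$, and that $\mathcal W$ is bounded in $\|\cdot\|_2$. Then (7) holds for some $\tilde C$ if and only if $m\theta_N^2\gtrsim K$. If $m\theta_N^2\prec K$, the expectation in (7) tends to one for every $w^*\in\mathcal W$ and every $\tilde C$.*

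The proof is in Appendix D.

## 4. Scope of the Results

### 4.1 Why the printed statement needs correction

*The supremum.* GBB take the supremum over all square integrable $C^\xi$ functions. This is an infinite-dimensional linear space, so for each $N$ it contains functions arbitrarily far from the span of the basis. The posterior is supported on that span. The supremum therefore equals one for every $N$. Theorem 3 covers each individual $w^*$ satisfying (A), and every class on which (A) is uniform.

*The vectors in (E).* GBB impose (E) on all vectors $(x_n^T\alpha_n)_{n\le N}$ with $\alpha_n\in\mathbb R^p$. These form a space whose dimension is the number of nonzero $x_n$, and (E) makes $\Phi$ injective on it. Hence at most $M$ of the $N$ covariate vectors could be nonzero, which excludes even an intercept. Their proof applies (E) only to the vectors listed in our version.

*The scale of the sketch.* GBB assume $1\prec m\prec M$. The proof of their Lemma 3, however, uses $m|\gamma-\gamma^*|^2/H\gtrsim M\theta_N^2$ whenever $|\gamma-\gamma^*|^2\gtrsim H\theta_N^2$. This requires $m\gtrsim M$. When $J=H$, Theorem 4 gives the exact condition
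$$
m\gtrsim M^{(2\xi+1)/(2\xi+d)}.
$$
Thus (7) holds on part of the printed range when $d\ge2$, and on none of it when $d=1$.

The failure does occur. Take $d=p=1$, $x_n=1$, B-splines, $w^*=0$ and $\gamma^*=0$. Choose an orthonormal basis $e_1,\dots,e_N$ of $\mathbb R^N$ such that the span of $e_1,\dots,e_M$ contains the columns of $D$. Let $\Phi$ have rows
$$
\sqrt{\kappa_N}\,e_i^T+\sqrt{1-\kappa_N}\,e_{M+i}^T,\qquad i=1,\dots,M,\qquad \kappa_N=\sqrt M/N.
$$
This sketch depends on the design, which (C) and (E) permit. We have $\Phi\Phi^T=I$, (E) holds with equality, and $m=\sqrt M$ lies in the printed range. By Theorem 4 the expectation in (7) tends to one.

*Condition (G).* GBB use nondegeneracy of the covariates and the basis when they evaluate $E^*|Dv|^2$ in the proof of their Lemma 2. In the proof of their Lemma 3 they then treat the realized value like its expectation. Our Lemma 1 justifies that step. We use (G) for nothing else, so it can be replaced by the requirement that (5) hold with probability tending to one.

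Neither part of (G) can simply be deleted. If two covariates coincide, only the sum of their coefficients is identified. For the basis, take $p=1$ and adjoin the function $N\mathbf 1_S$, where $G(S)=N^{-2}$. With probability at least $1-1/N$, no index point falls in $S$. The new coefficient is then standard normal under the posterior, independently of the others. Since the new function has norm one, every ball of radius $t$ has posterior mass at most $t$.

### 4.2 Choice of the compression matrix and the basis

GBB take (C) and (E) as hypotheses. In the form used here, both can be verified for the sketch they propose.

**Proposition 5.** *Assume (B), and let $\Phi$ have i.i.d. $N(0,1/N)$ entries, independent of the design. For large $N$ and each $w^*$, conditions (C) and (E) hold with $m=M$, $c_1=1/4$ and $c_2=9/4$, with probability at least $1-4e^{-M/32}$.*

With tensor-product B-splines, no abstract condition on the sketch or the basis remains.

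**Corollary 6.** *Let $\mathcal D=[0,1]^d$ and $1\prec M\prec N$, and assume (D), (F) and (G)(i). Use the Gaussian sketch of Proposition 5. As the basis, take tensor products of $H\asymp M^{1/(2\xi+d)}$ B-splines per axis, of fixed order greater than $\xi$ and with equally spaced knots. Then (7) holds for every bounded subset $\mathcal W$ of $C^\xi([0,1]^d)^p$.*

Both results are proved in Appendix E.

## 5. Summary

The contraction rate of the sketched posterior follows from the formula for a posterior draw and a lower bound on the posterior precision. The mismatch between the working noise and the true noise $\Phi\epsilon$ affects only a constant. The effective sample size is $N\kappa_N$. It equals $M$ for the Gaussian sketch, which gives the rate $M^{-\xi/(2\xi+d)}$.

## Appendix A. Proof of Lemma 1

Let $b_n=B(u_n)^Tx_n$ and $\Sigma=E^*b_1b_1^T$, so that $D^TD=\sum_nb_nb_n^T$. Conditioning on $u_1$ and using (D) and (G)(i) gives
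$$
c_0\Gamma\preceq\Sigma\preceq p\Gamma.
$$
Put $\rho=pL/c_0$. By (D) and (G)(ii), every $v\in\mathbb R^K$ satisfies
$$
(b_n^Tv)^2\le p|B(u_n)v|^2\le pL\,v^T\Gamma v\le\rho\,v^T\Sigma v.
$$
The i.i.d. vectors $s_n=\Sigma^{-1/2}b_n$ therefore have $|s_n|^2\le\rho$ and $E^*s_ns_n^T=I_K$. Summing the variances of the entries,
$$
E^*\Big\|\frac1N\sum_ns_ns_n^T-I_K\Big\|_F^2\le\frac{E^*|s_1|^4}{N}\le\frac{\rho K}{N}.
$$
By Markov's inequality, this Frobenius norm is at most $1/2$ with probability at least $1-4\rho K/N$. In that case $\frac12N\Sigma\preceq D^TD\preceq\frac32N\Sigma$, which implies (5). ∎

## Appendix B. Proof of Lemma 2

Substitute $y=D\gamma^*+r+\epsilon$ and $Z^TZ=A-I_K$ into (3). This gives
$$
A^{1/2}(\gamma-\gamma^*)=A^{-1/2}Z^T\Phi r-A^{-1/2}\gamma^*+\zeta,\qquad \zeta=A^{-1/2}Z^T\Phi\epsilon+z.
$$
Since $A\succeq Z^TZ$ and $A\succeq I_K$, both $A^{-1/2}Z^T$ and $A^{-1/2}$ have operator norm at most one. The first two terms thus have lengths at most $|\Phi r|$ and $|\gamma^*|$.

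For the same reason, $\zeta$ is a centered Gaussian vector with covariance at most $(\|\Phi\|^2+1)I_K\preceq5I_K$. Hence $|\zeta|^2$ is stochastically dominated by $5\chi^2_K$. As $\chi^2_K$ has mean $K$ and variance $2K$, Chebyshev's inequality gives
$$
P(|\zeta|^2>10K)\le P(\chi_K^2>2K)\le2/K.\qquad∎
$$

## Appendix C. Proof of Theorem 3

Fix $w^*\in\mathcal W$, and let $\Omega$ be the event that (C), (E) and (5) hold. This event depends only on the design and $\Phi$. By Lemma 1, $P^*(\Omega^c)\to0$ uniformly over $\mathcal W$.

*Step 1.* By (A), (B) and (D), both $\|\eta\|_2$ and $\max_n|r_n|$ are $O(\theta_N)$. On $\Omega$ we therefore have
$$
A\succeq c_1\kappa_ND^TD\succeq\tfrac12c_0c_1\,m\Gamma,\qquad |\Phi r|^2\le c_2\kappa_N|r|^2\lesssim m\theta_N^2.
$$

*Step 2.* Condition on a design and a sketch in $\Omega$. By (4), Step 1 and Lemma 2, with probability at least $1-2/K$ the draw $w=B\gamma$ satisfies
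$$
\|w-w^*\|_2\le\|\eta\|_2+\|B(\gamma-\gamma^*)\|_2
\lesssim\theta_N+\frac{|A^{1/2}(\gamma-\gamma^*)|}{\sqrt m}
\lesssim\theta_N+\sqrt{\frac{K+|\gamma^*|^2}{m}}.
$$

*Step 3.* The expected posterior mass of a set is the probability, over the data and $z$, that the draw lies in that set. For a suitable $C$, the expectation in (6) is therefore at most $P^*(\Omega^c)+2/K$. This tends to zero uniformly, because $K\gtrsim H\to\infty$.

Finally, (A) and (B) give $K+|\gamma^*|^2\lesssim M\theta_N^2$. Hence (6) implies (7) when $m\gtrsim M$. ∎

## Appendix D. Proof of Theorem 4

By (4) and the bound on $e_{\min}(\Gamma)$,
$$
|\gamma^*|^2\lesssim K\|B\gamma^*\|_2^2\le K(\|w^*\|_2+\|\eta\|_2)^2\lesssim K. \tag{8}
$$
Thus (6) implies (7) when $m\theta_N^2\gtrsim K$.

Otherwise $m\theta_N^2/K\to0$ along a subsequence, which is the whole sequence if $m\theta_N^2\prec K$. We work along it. On the event $\Omega$ of Appendix C, the upper bounds in (E) and (5) give
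$$
A=Z^TZ+I_K\preceq C_1(m+K)\Gamma
$$
for a constant $C_1$. Given the data, take two independent draws $w,w'$ from (3), with Gaussian vectors $z,z'$. Their coefficients differ by $A^{-1/2}(z-z')$, so (4) yields
$$
\|w-w'\|_2^2\ge\frac{|z-z'|^2}{C_1(m+K)},\qquad |z-z'|^2\sim2\chi_K^2.
$$
If both draws lie within $\tilde C\theta_N$ of $w^*$, they lie within $2\tilde C\theta_N$ of each other. Since $(m+K)\theta_N^2=o(K)$, it follows that on $\Omega$, for large $N$,
$$
\Pi_N\big(\|w-w^*\|_2\le\tilde C\theta_N\big)^2
\le P\big(\chi^2_K\le2C_1\tilde C^2(m+K)\theta_N^2\big)
\le P(\chi_K^2\le K/2)\le\frac8K.
$$
As $P^*(\Omega)\to1$, the expectation in (7) tends to one along the subsequence. ∎

## Appendix E. Proofs of Proposition 5 and Corollary 6

**Proposition 5.** We use Theorem II.13 of Davidson and Szarek (2001). For an $a\times b$ matrix of i.i.d. standard normals with $a\ge b$, all singular values lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

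Take $t=\sqrt M/4$. Applied to $\sqrt N\Phi^T$, the bound gives $\|\Phi\|\le1+\frac54\sqrt{M/N}\le2$ for large $N$.

Now condition on the design, and let the columns of $U$ be an orthonormal basis for the span of $r$ and the columns of $D$. Then $\sqrt N\Phi U$ is a standard normal matrix with $M$ rows and at most $K+1=o(M)$ columns. For large $N$, the bound places its singular values in $[\frac12\sqrt M,\frac32\sqrt M]$. This is (E) with $\kappa_N=M/N$. Each application fails with probability at most $2e^{-M/32}$. ∎

**Corollary 6.** Here $K\asymp H^d\asymp M^{d/(2\xi+d)}$, so (B) holds. We use two standard spline facts.

1. Every $f\in C^\xi([0,1]^d)$ lies within $O(\|f\|_{C^\xi}H^{-\xi})$ of the spline space in the supremum norm (Schumaker, 2007, Chapter 12; see also Yoo and Ghosal, 2016, equation (7.1)).
2. The univariate B-spline Gram matrix for Lebesgue measure has all eigenvalues of order $1/H$ (see Huang, Wu and Zhou, 2004).

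Taking Kronecker products in the second fact gives $e_{\min}(\Gamma)\gtrsim1/K$, and hence $L\lesssim K$. The first fact and the calculation (8) give (A). Proposition 5 gives (C) and (E) with $m=M$. If $2\xi\ge d$, then $LK\lesssim M\prec N$, and Theorem 3 applies as it stands.

If $2\xi<d$, replace Markov's inequality in Appendix A by the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For i.i.d. vectors with $E^*s_ns_n^T=I_K$ and $|s_n|^2\le\rho$, it gives
$$
P^*\Big(\Big\|\frac1N\sum_ns_ns_n^T-I_K\Big\|>\frac12\Big)\le2K\exp\Big(-\frac{N}{10\rho}\Big).
$$
The right side tends to zero because $\rho\lesssim K$ and $K\log K\prec N$. Thus (5) holds with probability tending to one, and Appendix C applies unchanged. ∎
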